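# ON THE POLES OF MULTIPLIERS IN CONJUNCTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Eremin's conjunctive Lagrangian allows multipliers that are unbounded functions of the constraint index. We study how much of this freedom is needed. Every convex program in $n$ variables with finite value, continuous data and a compact metric index set without isolated points has a multiplier that is continuous outside at most $n$ points, its poles. No constraint qualification is required, and the number $n$ cannot be lowered. For constraints that are polynomials of degree $d\ge2$ in an index from the $k$-dimensional cube, the critical order of the poles equals $d-1$ exactly when $k=1$ or $d\le3$. For $d\ge4$ it grows exponentially with $k$. For semidefinite programs in $n\ge2$ variables we find the worst-case number of poles for every order. Finally, we disprove and correct the second assertion of Eremin's exact penalty theorem for conjunctive problems.

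**Keywords:** Conjunctive Lagrangian, semi-infinite programming, semidefinite programming, exact penalty functions.

## 1. INTRODUCTION

Let $F_a=(F_{a1},\dots,F_{am}):\mathbf R^n\to\mathbf R^m$, $a\in\Omega$, be a family of constraint functions. Consider the problem

$$P_\cap:\ \sup\{f(x)\mid x\in M\}\ (=:\gamma),\qquad M:=\{x\ge0\mid F_a(x)\le0\ \ \forall a\in\Omega\}.\tag{1.1}$$

Eremin [7] associates with this conjunctive problem the Lagrangian

$$F_\cap(x,u):=f(x)-\sup_{a\in\Omega}(u_a,F_a(x)),\qquad u_a\ge0.\tag{1.2}$$

A saddle point of (1.2) yields an optimal vector [7, Theorem 2.2], and the existence of a saddle point is the hypothesis of the exact penalty theorem [7, Theorem 4.3]. The function $a\mapsto u_a$ need not be bounded, so (1.2) may take the value $-\infty$. We ask when a saddle point exists, and how close to bounded its multiplier can be.

Unless stated otherwise, we assume:

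1. $\Omega$ is a compact metric space without isolated points;
2. $F_a(x)$ is continuous on $\Omega\times\mathbf R^n$;
3. $f:\mathbf R^n\to\mathbf R$ is concave and all $F_{ai}$ are convex;
4. $\gamma$ is finite; in particular, $M\ne\emptyset$.

**Definition 1.1.** A function $u:\Omega\to\mathbf R^m_+$ is a *multiplier* if $F_\cap(x,u)\le\gamma$ for all $x\ge0$.

For $x\in M$ we have $F_\cap(x,u')\ge f(x)$ for every $u'\ge0$, with equality at $u'=0$. Hence a multiplier solves the dual problem $\inf_u\sup_xF_\cap$ with zero gap. If $\bar x$ is optimal, then $[\bar x,u]$ is a saddle point exactly when $u$ is a multiplier.

**Definition 1.2.** A *pole* of $u$ is a point in every neighbourhood of which $u$ is unbounded.

**Definition 1.3.** The function $u$ has *order at most* $\kappa\ge0$ if it is bounded, or if its set of poles $S$ is finite and $\|u_a\|_1\le C\operatorname{dist}(a,S)^{-\kappa}$ for $a\notin S$.

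Under Slater's condition, the classical reduction theorems [2, 3, 12] give finitely supported multipliers, which have no poles. Recent optimality conditions for general infinite systems also use this condition [5]. Without it, one passes to limits of Lagrangians [9], reformulates the problem [4, 11, 15], or penalizes a fractional power of the residual by means of Hölder error bounds [13, 16]. We keep the constraints and the Lagrangian (1.2) unchanged. To our knowledge, the number and order of the poles this requires have not been determined before.

The following sections treat, in turn:

1. the existence of multipliers and the least number of poles;
2. the order of the poles for polynomial dependence on the index;
3. the exact trade-off between number and order in semidefinite programming;
4. exact penalty functions.

We write

$$E:=\{x\ge0\mid f(x)>\gamma\},\qquad \varphi_a(x):=\max_i F_{ai}^+(x),\qquad V(x):=\{a\mid\varphi_a(x)>0\},$$

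where $z^+=\max\{z,0\}$. The set $E$ is convex, and $V(x)\neq\emptyset$ for $x\in E$. Every multiplier satisfies

$$f(x)-\gamma\le\sup_{a}\|u_a\|_1\,\varphi_a(x),\qquad x\ge0.\tag{1.3}$$

All our lower bounds for (1.1) use only this inequality. The letter $C$ denotes constants that may change from line to line.

## 2. SADDLE POINTS OF CONJUNCTIVE LAGRANGIANS

**Lemma 2.1.** Let $D\subset\mathbf R^n$ be convex. Let $G_1,\dots,G_q$ be convex sets containing $M$ whose intersection misses $D$. Then the intersection of some subfamily of at most $n$ sets misses $D$.

**Proof:** By Helly's theorem, some subfamily of at most $n+1$ of the sets $D,G_1,\dots,G_q$ has empty intersection. It must include $D$, since $M\ne\emptyset$. ❑

**Lemma 2.2.** Let $K\subset\Omega$ be compact, let $D$ be convex, and suppose that $V(x)\cap K\ne\emptyset$ for all $x\in D$. Then some set $S\subset K$ of at most $n$ points meets the closure of $V(x)\cap K$ for every $x\in D$.

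**Proof:** Assume $D\neq\emptyset$. For $\nu=1,2,\dots$, write $K$ as a finite union of nonempty sets $K_j$ of diameter less than $1/\nu$. Apply Lemma 2.1 to the sets $G_j=\{x\mid V(x)\cap K_j=\emptyset\}$.

We obtain points $s_1^\nu,\dots,s_n^\nu\in K$, possibly repeated, such that for every $x\in D$ the set $V(x)\cap K$ comes within $1/\nu$ of one of them. Let $S$ consist of the entries of a limit point of these $n$-tuples. ❑

**Theorem 2.3.** Under assumptions 1–4, problem (1.1) has a multiplier that is continuous outside a set of at most $n$ points. In particular, every optimal vector belongs to a saddle point of (1.2).

**Proof:** If $E=\emptyset$, take $u=0$. Otherwise let $S$ be given by Lemma 2.2 with $K=\Omega$, $D=E$. The compact sets

$$E_\nu=\{x\ge0\mid |x|\le\nu,\ f(x)\ge\gamma+1/\nu\}$$

increase to $E$. For each $x\in E_\nu$ there is a pair $(a,i)$ with $\operatorname{dist}(a,S)<1/\nu$ and $F_{ai}(x)>0$. By compactness, there are a finite list $T_\nu$ of such pairs and a number $\delta_\nu>0$ with

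$$\max_{(a,i)\in T_\nu}F_{ai}(x)>\delta_\nu,\qquad x\in E_\nu.$$

These properties survive small displacements of the points $a$, and every ball in $\Omega$ is infinite. Treating the lists successively, we can therefore make all their points distinct and keep them outside $S$.

Put $u_a=(\nu/\delta_\nu)e_i$ for $(a,i)\in T_\nu$, where $e_i$ is the $i$-th unit vector. The chosen points accumulate only in $S$, so they form a closed discrete subset of $\Omega\setminus S$. By Tietze's theorem, followed by taking positive parts, $u$ extends to a continuous nonnegative function on $\Omega\setminus S$. Put $u=0$ on $S$.

For $x\in E$ the supremum in (1.2) is $+\infty$. For any other $x\ge0$ it is nonnegative, while $f(x)\le\gamma$. Thus $u$ is a multiplier. ❑

**Theorem 2.4.** For every $n$ there are linear problems (1.1) with $\Omega=[0,1]$ all of whose multipliers have at least $n$ poles. One can take $m=n$ and data quadratic in the index, or $m=1$ and polynomial data.

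**Proof:** Fix $0<t_1<\dots<t_n<1$, and put $\pi(t)=\prod_j(t-t_j)$ and $f(x)=\sum_jx_j$. Use either

$$F_{tj}(x)=x_j(t-t_j)-(t-t_j)^2,\quad j=1,\dots,n,$$

or the single polynomial constraint

$$F_t(x)=\sum_jx_j\frac{\pi(t)^2}{t-t_j}-\pi(t)^2.$$

If $x_j>0$, a constraint is violated just to the right of $t_j$. Hence $M=\{0\}$ and $\gamma=0$. For $x=\delta e_j$ we have $V(x)\subset(t_j,t_j+\delta)$ and $\varphi_t(x)\le C\delta^2$. If $t_j$ were not a pole, (1.3) would give $\delta\le C\delta^2$ for all small $\delta>0$. ❑

**Remark 2.1.** The use of Helly's theorem follows [2, 3, 12]. Here it selects $n$ arbitrarily small neighbourhoods in $\Omega$ instead of $n$ constraints, which makes Slater's condition unnecessary.

**Remark 2.2.** One isolated index can destroy all multipliers. Take

$$\Omega=[0,1]\cup\{2\},\quad f=x_1,\quad F_t=2tx_1-t^2-x_2\ \ (t\le1),\quad F_2=x_2.$$

Then $\gamma=0$, and (1.3) at $x=(\delta,\delta^2)$ reads $\delta\le u_2\delta^2$.

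Without convexity, every index may have to be a pole. Take $\Omega=[0,1]$, $f=x_1$ and $F_t=(x_1^2-(x_2-t)^2,\ x_2-1)$. Again $\gamma=0$. For $s\in[0,1]$, the violations at $x=(\delta,s)$ are at most $\delta^2$ and occur within $\delta$ of $s$, so $s$ is a pole.

**Remark 2.3.** Theorem 2.3 fails for the disjunctive Lagrangian $f(x)-\inf_a(u_a,F_a(x))$ of [7]. Let $\psi\ge0$ be continuous on $[0,1]$ and vanish exactly on the Cantor set. Take $f=x$ and $F_t=(x-1-\psi(t),\ \psi(t)(x-1))$.

The optimal value is $1$, and a saddle point requires $x-1\le(u_t,F_t(x))$ for all $t$ and all $x\ge0$. This forces $u_t=(0,1/\psi(t))$ wherever $\psi(t)>0$. Every point of the Cantor set is then a pole.

## 3. THE ORDER OF THE POLES

Smoothness of the data does not bound the order. For $f=x$ and $F_t=e^{-1/t}(x-t)$ on $[0,1]$, with $F_0=0$, inequality (1.3) gives $\limsup_{t\to0}u_te^{-1/t}\ge1$. We therefore turn to polynomial dependence on the index.

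In this section and the next, $\Omega$ is a polytope or a sphere of positive dimension. For a fixed $\kappa>0$, put

$$G_s:=\{x\mid\exists C\ \forall a\in\Omega:\ \varphi_a(x)\le C|a-s|^\kappa\},\qquad E_S:=E\cap\bigcap_{s\in S}G_s.$$

Each $G_s$ is convex and contains $M$.

**Lemma 3.1.** If $E_S=\emptyset$ for a finite set $S\subset\Omega$, then there is a multiplier of order at most $\kappa$ with at most $\min\{n,|S|\}$ poles.

**Proof:** We may assume $E\ne\emptyset$ and, by Lemma 2.1, $1\le|S|\le n$. Split $\Omega\setminus S$ into $m$ dense subsets. Put $u_a=\operatorname{dist}(a,S)^{-\kappa}e_i$ on the $i$-th subset, and $u=0$ on $S$.

The supremum in (1.2) is always nonnegative. If it equals $C<\infty$ at $x$, then density and continuity give $\varphi_a(x)\le C\operatorname{dist}(a,S)^\kappa$ for all $a$. Thus $x\in\bigcap_{s\in S}G_s$, and so $x\notin E$. Hence $u$ is a multiplier. ❑

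The next lemma moves a violation that a pole fails to detect to a face of lower dimension.

**Lemma 3.2.** Let $P$ be a polytope of positive dimension, $s\in P$, and let $p$ be a polynomial of degree at most $d$, where $d\ge2$. Assume that $\dim P=1$ or $d\le3$. Suppose that $p$ takes positive values on $P$ arbitrarily close to $s$, and that for some $\kappa>d-1$

$$p(a)\le C|a-s|^\kappa,\qquad a\in P.\tag{3.1}$$

Then $p$ is positive somewhere on the relative boundary of $P$.

**Proof:** Take $s=0$. The assumptions give $p(0)=0$. Write $p=p_1+\dots+p_d$ as a sum of homogeneous parts. It suffices to find $v\in P$ with

$$p(v)>0,\qquad p_i(v)\le0\quad(i<d).\tag{3.2}$$

Indeed, then $p(\tau v)\ge\tau^dp(v)>0$ for $\tau\ge1$, and this ray meets the relative boundary.

1) Let $\dim P=1$. Choose $v\in P\setminus\{0\}$ on a side of $0$ from which positive values accumulate. The first nonzero number $p_i(v)$ is positive. By (3.1) we have $i\ge\kappa$, so $i=d$ and (3.2) holds.

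2) Let $d\le3$. Since $\kappa>1$, we have $p_1\le0$ on $P$. Put $P'=P\cap\{p_1=0\}$. By Hoffman's bound [8], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Hence for some $\eta>0$

$$p_1(a)\le-\eta\operatorname{dist}(a,P'),\qquad a\in P.$$

In a small ball around $0$, the polynomial $p-p_1$ has Lipschitz constant at most $\eta$. Take $a\in P$ in this ball with $p(a)>0$, and let $v$ be its nearest point in $P'$. Then $|v|\le|a|$, so $p(v)\ge p(a)>0$. Moreover $p_1(v)=0$. If $d=3$, applying (3.1) to $\tau v$ with $\tau\downarrow0$ also gives $p_2(v)\le0$. ❑

For $k\ge1$ and $d\ge2$, define

$$\kappa_0:=(d-1)\lfloor d/2\rfloor^{k-1},\qquad \kappa_1:=2d(6d-3)^{k-1}.$$

**Theorem 3.3.** Let assumptions 1–4 hold, and let every $F_{ai}(x)$ be a polynomial in $a$ of degree at most $d$, where $d\ge2$. In each of the following cases there is a multiplier of order at most $\kappa$ with at most $n$ poles:

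1. $\Omega$ is a $k$-dimensional polytope, $\kappa>d-1$, and either $k=1$ or $d\le3$;
2. $\Omega=[0,1]^k$ and $\kappa>\kappa_1$.

**Proof:** By Lemma 3.1 it suffices to find a finite $S$ with $E_S=\emptyset$.

1) Let $\Omega_j$ be the union of the $j$-dimensional faces of $\Omega$. Suppose that a finite set $S$ satisfies

$$V(x)\cap\Omega_j\ne\emptyset\quad\text{for all }x\in E_S.\tag{3.3}$$

This holds for $j=k$ and $S=\emptyset$. Lemma 2.2 with $K=\Omega_j$, $D=E_S$ gives a finite set $S'$.

Let $x\in E_{S\cup S'}$. There are $s\in S'$, a row $i$ and a $j$-dimensional face $P$ such that $p(a)=F_{ai}(x)$ is positive at points of $P$ tending to $s$. Since $x\in G_s$, inequality (3.1) holds.

For $j\ge1$, Lemma 3.2 gives $V(x)\cap\Omega_{j-1}\ne\emptyset$. Thus $S\cup S'$ satisfies (3.3) with $j-1$. For $j=0$ we get $p(s)>0$, contrary to (3.1), so $E_{S\cup S'}=\emptyset$. Descending induction on $j$ finishes this case.

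2) By case 1 we may assume $k\ge2$. We use a theorem of D'Acunto and Kurdyka [6]: if a polynomial $q$ on $\mathbf R^k$ has degree at most $\ell$, where $\ell\ge2$, and $q(0)=0$, then near $0$

$$|\nabla q|\ge\eta|q|^{1-1/L},\qquad L=\ell(3\ell-3)^{k-1},\tag{3.4}$$

for some $\eta>0$. (The inequality is trivial if $\nabla q(0)\ne0$.)

Take $S$ from Lemma 2.2 with $K=\Omega$, $D=E$, and suppose that $x\in E_S$. Some polynomial $p(a)=F_{ai}(x)$ takes positive values arbitrarily close to some $s\in S$ and satisfies (3.1) on the cube. In particular $p(s)=0$.

Substitute $a_j=y_j^2$ if $s_j=0$, $a_j=1-y_j^2$ if $s_j=1$, and $a_j=s_j+y_j$ otherwise. This maps small neighbourhoods of $0$ onto neighbourhoods of $s$ in the cube, with $|a-s|\le|y|$. The polynomial $q(y)=p(a(y))$ has degree at most $2d$, so it satisfies (3.4) with $L=\kappa_1$.

For small $\tau>0$, start at a point with $|y|\le\tau$ and $q(y)>0$. Follow the field $\nabla q/|\nabla q|$ for time $\tau$. By (3.4), the gradient stays away from zero and $q^{1/L}$ grows at a rate of at least $\eta/L$. We reach a point with $|y|\le2\tau$ and $q(y)\ge(\eta\tau/L)^L$. As $\tau\to0$, this contradicts (3.1). ❑

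**Theorem 3.4.** Let $k\ge1$, $d\ge2$, $\Omega=[0,1]^k$ and $n=m=1$. Among the problems satisfying assumptions 1–4 with degree at most $d$ in $a$, there is a linear one with no multiplier of order at most $\kappa$ for any $\kappa<\kappa_0$. There is also a convex one with no multiplier of order at most $\kappa_0$.

**Proof:** Put $h=\lfloor d/2\rfloor$, $f(x)=x$ and

$$F_a(x)=xa_k^{d-1}-a_k^d-g(a),\qquad g(a)=\sum_{i=1}^{k-1}(a_{i+1}-a_i^h)^2.\tag{3.5}$$

Points with $g(a)=0$ and $0<a_k<x$ show that $M=\{0\}$. For $x>0$ and $a\in V(x)$ we have

$$0<a_k<x,\qquad g(a)<xa_k^{d-1}.$$

Hence $0\notin V(x)$, and $V(x)$ shrinks to $0$ as $x\downarrow0$.

We claim that $a_k\le2|a|^{h^{k-1}}$ on $V(x)$ for small $x$. This is clear if $h=1$. If $h\ge2$, then $|a_{i+1}-a_i^h|\le\sqrt x\,a_k$ for all $i<k$. Since $t^h$ is Lipschitz on $[0,1]$, induction gives $|a_k-a_1^{h^{k-1}}|\le C\sqrt x\,a_k$, which proves the claim.

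Consequently $\varphi_a(x)\le Cx|a|^{\kappa_0}$. A multiplier of order at most $\kappa$ satisfies $u_a\le C|a|^{-\kappa}$ for small $a\ne0$. So (1.3) gives

$$x\le Cx\sup_{a\in V(x)}|a|^{\kappa_0-\kappa},$$

which fails for small $x$ if $\kappa<\kappa_0$.

Now replace $x$ by $x^2$ in (3.5), keeping $f(x)=x$. The problem remains convex, and the same argument with $\kappa=\kappa_0$ gives the false inequality $x\le Cx^2$. ❑

Let the *critical order* $\kappa^*(k,d)$ be the infimum of the orders that suffice for all problems of degree at most $d$ on $[0,1]^k$. Since $\kappa_0>d-1$ when $k\ge2$ and $d\ge4$, we have proved

$$\kappa_0\le\kappa^*(k,d)\le\kappa_1,\qquad\qquad \kappa^*(k,d)=d-1\iff k=1\ \text{ or }\ d\le3.$$

**Remark 3.1.** The critical order for cubic data is $2$ in every dimension, whereas for quartic data it is at least $3\cdot2^{k-1}$. We do not determine its exact value for $k\ge2$, $d\ge4$. The function $g$ in (3.5) is the standard example for Łojasiewicz exponents; see [10].

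**Remark 3.2.** Case 1 of Theorem 3.3 includes copositive programs, where $\Omega$ is a simplex and $d=2$. The sets $G_s$ restrict derivatives with respect to the index. In this they resemble the conditions at the immobile indices of [11].

## 4. SEMIDEFINITE PROGRAMS

Let $A(x)=A_0+\sum_ix_iA_i$, with symmetric matrices of size $N\ge2$. Let $\Omega$ be the unit sphere of $\mathbf R^N$, and put

$$f(x)=(c,x),\qquad F_a(x)=-(A(x)a,a).$$

Then (1.1) is a semidefinite program. Let $p(n,\kappa)$ be the least $p$ such that every such program in $n$ variables, with finite value and any $N$, has a multiplier of order at most $\kappa$ with at most $p$ poles. Put $p(n,\kappa)=\infty$ if there is no such $p$. Let

$$r(n)=\left\lfloor\tfrac12\bigl(\sqrt{8n+1}-1\bigr)\right\rfloor,$$

the largest $r$ with $r(r+1)/2\le n$.

**Theorem 4.1.** For $n\ge2$,

$$p(n,\kappa)=\begin{cases}\infty,&0\le\kappa\le1,\\ n,&1<\kappa\le2,\\ r(n),&\kappa>2.\end{cases}$$

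Some programs need $r(n)$ poles even if the growth at the poles is unrestricted.

**Proof:** For the upper bounds we may assume $E\ne\emptyset$. If $x\in G_y$, then $(A(x)y,y)\ge0$. Suppose that equality holds. For a unit vector $w\perp y$, substituting $a=y\cos\tau+w\sin\tau$ gives

$$2\sin\tau\cos\tau\,(A(x)y,w)+\sin^2\tau\,(A(x)w,w)\ge-C|\tau|^\kappa.$$

Letting $\tau\to0$ from both sides, we obtain

$$A(x)y=0\ \text{ if }\kappa>1,\qquad A(x)\succeq0\ \text{ if }\kappa>2.\tag{4.1}$$

1) *Upper bound for $\kappa>1$.* Starting from $S=\emptyset$, we build an orthonormal set $S$ such that $A(x)y=0$ for all $x\in E_S$, $y\in S$.

Suppose that $E_S\ne\emptyset$. Its points are infeasible, so $S^\perp\neq\{0\}$, and the restrictions of $A(x)$, $x\in E_S$, to $S^\perp$ form a convex set with no positive semidefinite element. Separation gives a nonzero $Y\succeq0$ with range in $S^\perp$ and $\langle Y,A(x)\rangle\le0$ on $E_S$.

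Add to $S$ an orthonormal eigenbasis of the range of $Y$. On the new set $E_S$, the numbers $(A(x)y,y)$ for the added vectors are nonnegative, and a positive combination of them is nonpositive. So they vanish, and (4.1) gives $A(x)y=0$. After at most $N$ steps $E_S=\emptyset$, and Lemma 3.1 applies.

2) *Upper bound for $\kappa>2$.* Let $\mathcal K$ be the cone of triples $Y\succeq0$, $\mu\ge0$, $\lambda\in\mathbf R^n_+$ for which

$$\chi=\langle Y,A(x)\rangle+\mu((c,x)-\gamma)+(\lambda,x)$$

does not depend on $x$. This condition consists of $n$ linear equations. Evaluation along a feasible maximizing sequence shows that $\chi\ge0$ on $\mathcal K$.

Separation gives a nonzero $Y\succeq0$ with $\langle Y,A(x)\rangle\le0$ on $E$, and hence on its closure $\{x\ge0\mid(c,x)\ge\gamma\}$. By Farkas' lemma, $Y$ extends to a triple in $\mathcal K$ with $\chi\le0$. The cone $\mathcal K$ is closed and pointed, so this triple is a sum of generators of extreme rays. One of them has $Y\ne0$ and $\chi=0$. Fix that triple.

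Let $r=\operatorname{rank}Y$, and let $z$ be the number of positive entries of $(\mu,\lambda)$. The triple lies in the relative interior of a face of $\{Y\succeq0,\ \mu\ge0,\ \lambda\ge0\}$ of dimension $r(r+1)/2+z$. By extremality, the $n$ equations cut out a line in the span of this face. Hence

$$r(r+1)/2+z\le n+1.$$

If $r(r+1)/2\le n$, let $S$ be an orthonormal eigenbasis of the range of $Y$. For $x\in E_S$, the identity $\chi=0$ gives $\langle Y,A(x)\rangle\le0$, so $(A(x)y,y)=0$ for $y\in S$. By (4.1), $x$ is feasible, which is impossible. Thus $E_S=\emptyset$, and Lemma 3.1 gives at most $r\le r(n)$ poles.

Otherwise $r(r+1)/2=n+1$ and $z=0$. The $n$ equations are then independent on the span of the face. This means that the compressions $\tilde A_1,\dots,\tilde A_n$ to the range of $Y$ are linearly independent. Also $\langle Y,A(x)\rangle\equiv0$, so $\tilde A(x^0)=0$ for a fixed $x^0\in M$.

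For $x\ne x^0$, the matrix $\tilde A(x)=\sum_i(x_i-x_i^0)\tilde A_i$ is nonzero and orthogonal to a positive definite matrix. It therefore has a negative eigenvalue. By homogeneity and compactness, $\max_aF_a(x)\ge\eta|x-x^0|$ for some $\eta>0$. The constant $|c|/\eta$ is then a multiplier.

3) *Lower bound for unrestricted growth.* Put $r=r(n)$. Let $B_i$, $2\le i\le r(r+1)/2$, be a basis of the symmetric $r\times r$ matrices with zero trace, and put $X=\sum_i(x_i-1)B_i$. For $a=(y,t)\in\mathbf R^r\times\mathbf R$, define

$$(A(x)a,a)=(Xy,y)+2x_1ty_1+t^2,\qquad f(x)=x_1.$$

The matrix $A(x)$ is positive semidefinite exactly when $X=0$ and $x_1=0$. Hence $\gamma=0$.

Suppose that a multiplier has fewer than $r$ poles. Choose a unit vector $v\in\mathbf R^r$ orthogonal to their $y$-parts, and put $X_0=I-rvv^T$. For small $\delta>0$ there is $x\ge0$ with $x_1=\delta$ and $X=2\delta^2X_0$. At this point

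$$(A(x)a,a)=\delta^2\bigl(2(X_0y,y)-y_1^2\bigr)+(t+\delta y_1)^2.$$

At a pole with $y\ne0$, the first bracket equals $2|y|^2-y_1^2>0$. At a pole with $y=0$, we have $|t|=1$. So there are fixed neighbourhoods of the poles in which no constraint is violated for small $\delta$. Outside them the multiplier is bounded, and $\varphi_a(x)\le C\delta^2$. Now (1.3) gives $\delta\le C\delta^2$, a contradiction.

4) *Lower bound for $\kappa\le2$.* Let $N=n+1$, $f(x)=x_n$ and

$$(A(x)a,a)=\sum_{i=2}^nx_{i-1}a_i^2+2a_N\sigma+a_N^2,\qquad \sigma=\sum_{i=1}^nx_ia_i.$$

The first diagonal entry is zero. Positive semidefiniteness therefore forces $x_1=0$, then $x_2=0$, and so on. Thus $M=\{0\}$.

Fix $j\le n$ and a small $\delta>0$, and put

$$x_i=0\ \ (i<j),\qquad x_j=\delta,\qquad x_i=\sqrt{x_{i-1}/(2n)}\ \ (i>j).\tag{4.2}$$

Then $\delta=x_j\le\dots\le x_n$, and $x\to0$ as $\delta\to0$. From $\sigma^2\le n\sum_ix_i^2a_i^2$ we obtain, for all $a\in\mathbf R^N$,

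$$(A(x)a,a)\ge(a_N+\sigma)^2+\frac\delta2\sum_{i=j+1}^na_i^2-n\delta^2a_j^2.\tag{4.3}$$

Hence $\varphi_a(x)\le n\delta^2a_j^2$. Moreover, as $\delta\to0$, the points of $V(x)$ uniformly approach the subspace

$$L_j=\{a\mid a_{j+1}=\dots=a_N=0\}.$$

Let $u$ be a multiplier of order at most $2$ with no pole in $L_j\setminus L_{j-1}$, where $L_0=\{0\}$. The poles in $L_{j-1}$ are at distance at least $|a_j|$ from $a$. The other poles stay at a fixed positive distance from $V(x)$ for small $\delta$. Thus $u_a\le Ca_j^{-2}$ on $V(x)$, and (1.3) gives $\delta\le x_n\le C\delta^2$, which is impossible. So each of the $n$ disjoint sets $L_j\setminus L_{j-1}$ contains a pole.

5) *Lower bound for $\kappa\le1$.* Use the same program and the point (4.2) with $j=1$. The only term of the quadratic form that contains $a_1$ is $2\delta a_1a_N$. The sum of the other terms is nonnegative, by (4.3) with $a_1=0$. Hence $\varphi_a(x)\le2\delta|a_N|$.

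The set $V(x)$ approaches $\{e_1,-e_1\}$, and $|a\pm e_1|\ge|a_N|$. A multiplier of order at most $1$ would therefore satisfy $u_a\le C/|a_N|$ on $V(x)$. Then (1.3) would give

$$\sqrt{\delta/(2n)}=x_2\le x_n\le C\delta,$$

which is false for small $\delta$. ❑

**Remark 4.1.** Step 1 adapts facial reduction [4]. The dimension count in step 2 is that of Barvinok [1] and Pataki [14]. The program in step 4 is a variant of Sturm's example [16].

## 5. EXACT PENALTY FUNCTIONS

Consider the penalized problem

$$\sup_{x\ge0}\{f(x)-\Pi(x)\},\qquad \Pi(x):=\sup_{a\in\Omega}(R_a,F_a^+(x)).\tag{5.1}$$

Theorem 4.3 of [7], stated there without proof, concerns continuous data on a convex compact $\Omega$ and a saddle point $[\bar x,\bar u]$. Its second assertion is that (1.1) and (5.1) have the same optimal vectors whenever $R_a\ge\bar u_a+(\delta,\dots,\delta)$ with $\delta>0$. This assertion is false, and no sublinear margin repairs it.

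**Theorem 5.1.** Let $\omega:[0,\infty)\to(0,\infty)$ satisfy $\omega(u)/u\to0$ as $u\to\infty$. There is a linear problem (1.1) with $n=m=1$, continuous data on $\Omega=[0,1]$ and a saddle point $[0,\bar u]$, such that (5.1) with $R_t=\bar u_t+\omega(\bar u_t)$ has optimal vectors outside $M$.

**Proof:** Choose a continuous function $\psi$ with $\psi(0)=0$, positive on $(0,1]$ and so small that

$$\psi(t)\,\omega(1/\psi(t))\le t,\qquad 0<t\le1.$$

For the constant margin $\omega=\delta$, one can take $\psi(t)=t/\delta$. Put

$$f(x)=x,\qquad F_t(x)=\psi(t)(x-t),\qquad \bar u_t=1/\psi(t)\ \ (t>0),\qquad \bar u_0=0.$$

Then $M=\{0\}$, and $\sup_t\bar u_tF_t(x)=x$ for $x\ge0$. Hence $[0,\bar u]$ is a saddle point and $\Pi(x)\ge x$. For $0\le x\le1$ we also have

$$R_tF_t^+(x)\le(1+t)(x-t)^+\le x.$$

So every point of $[0,1]$ solves (5.1). ❑

A margin proportional to the multiplier is sufficient.

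**Theorem 5.2.** Let $u$ be a multiplier and $\theta>1$. If $R_a\ge\theta u_a$ and $R_a>0$ for all $a$, then (1.1) and (5.1) have the same optimal value and the same optimal vectors.

**Proof:** For $x\ge0$ we have $\Pi(x)\ge\theta(f(x)-\gamma)$. Therefore

$$f(x)-\Pi(x)\le\gamma-(1-1/\theta)\Pi(x).$$

Since $R_a>0$, the penalty vanishes on $M$ and is positive at every other $x\ge0$. Both claims follow. ❑

**Remark 5.1.** With $R_a=2u_a+(1,\dots,1)$, the upper bounds of Sections 2–4 carry over to exact penalty weights. In particular, under assumptions 1–4 an exact convex penalty (5.1), possibly taking the value $+\infty$, always exists with weights that have at most $n$ poles. Conversely, if (1.1) and (5.1) have the same value, then $R$ satisfies (1.3). Hence the lower bounds of Theorems 2.4, 3.4 and 4.1 hold for exact penalty weights as well.
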